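# Flow-level capacity of Poisson wireless networks with optimal frequency reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much elastic traffic a Poisson cellular network can carry when its radio resources are managed optimally. Base stations (BSs) have density $\lambda$ in dimension $d$, the path loss is $r^{-\eta}$ with $\eta>d$, and the bandwidth is $w$. Users are static and download at the Shannon rate, with interference treated as noise. In the unit cube with fixed peak power and noise, the largest stable traffic is asymptotic in probability to $c\lambda/\log\log\lambda$ as $\lambda\to\infty$. The constant is $c=\eta w/(d\log 2)$ when links that share a sub-band have equal powers. Power control multiplies it by exactly $1+\log 2$. The upper bound covers all scheduling and association policies, and a static reuse scheme attains it. In the infinite noiseless network, every stationary scheme loses a positive fraction of the traffic. The smallest such fraction is $\exp(-\exp((c+o(1))\lambda/\tau))$ as the traffic density $\tau$ tends to $0$.

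## I. Introduction

A Poisson point process (PPP) is the standard model for an irregular deployment of BSs. When users arrive at random and leave after downloading a file, each BS becomes a queue, which is stable if its load is below one. In the interference-limited regime, the mean load depends only on the traffic per BS. This suggests that the capacity grows linearly with the number of BSs.

Stability, however, is decided by the worst places in the network. A PPP has *holes*, that is, regions without a BS, and among $n$ cells there are holes as large as about $\log n$ average cells. The operator can help the users of a hole by giving them more bandwidth, by attaching them to other BSs, by silencing their interferers or by raising their power. Each remedy is paid for by the surrounding area, which contains holes of its own. We ask how much traffic can be carried when all these remedies are combined in the best possible way.

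<u>Related work</u>:

The processor sharing model of a cell is developed in [3]. Inter-cell scheduling and frequency reuse are studied at flow level in [4], [5] for small or regular networks. For Poisson networks, [2] gives the distribution of the rate of a single user. Combes and Altman [1] attach a queue to each Poisson-Voronoi cell and compute moments of its load. They obtain the linear law above for the mean load, and find numerically that a soft reuse scheme roughly halves this mean. Loads coupled through a fixed point equation are treated in [6]. These studies of Poisson networks evaluate given schemes, and do not bound what other schemes could achieve. The capacity studied in [7] is based on the packet delay of a typical user. Guarantees for all links of an infinite network are obtained in [8], [9] under regularity conditions that a PPP does not satisfy.

Scaling laws for multi-hop networks, with or without infrastructure, are given in [10], [11] up to constant factors. The work closest to ours in method concerns link scheduling under SINR constraints. Kesselheim [12] gives power assignments for links with individual SINR targets, and polylogarithmic approximations for scheduling with flexible rates. Halldórsson and Tonoyan [13] schedule the minimum spanning tree of $n$ random points in $O(\log\log n)$ slots with oblivious powers, and in $O(\log^*n)$ slots with general powers. Their links have a fixed SINR target, and their lower bounds use specially constructed point sets. To our knowledge, neither the order of the optimal flow-level capacity of a Poisson network nor the gain due to power control was known.

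<u>Our contribution</u>:

We find both, with exact constants, in every dimension and in particular on the line and on the plane. The setting is that of static users, power law path loss and Shannon rates with interference treated as noise.

- The capacity of a dense network is $(c+o(1))\lambda/\log\log\lambda$ (Theorem 1). No policy achieves linear growth, but a static scheme reduces the cost of the holes from $\log\lambda$ to $\log\log\lambda$.
- The best soft reuse scheme carries asymptotically $1+\log2\approx1.69$ times as much traffic as the best hard reuse scheme, whatever the dimension and the exponent $\eta>d$.
- In an infinite noiseless network, the smallest fraction of traffic that a stationary scheme can lose is positive. It is doubly exponentially small in light traffic, with the same constant $c$ (Theorem 2).

The proofs borrow several tools: the power assignment of [12], greedy colouring of a conflict graph as in [13], the description of powers and rates by their exponents as in [14], the greedy algorithm for polymatroids [15], and random partitions that are padded at all scales [16]. We prove every statement that we use.

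Section II defines the model. Sections III and IV treat dense and infinite networks, and Section V concludes. The longer proofs are in the appendices.

## II. The model

### A. The basic model

The BSs form a PPP $\Phi$ of intensity $\lambda$ on $M$, which is a cube of $\mathbb R^d$ or the whole of $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the volume and $\log$ for the natural logarithm. Cubes have sides parallel to the axes. The path loss exponent is $\eta>d$, and we set $\alpha=\eta/d>1$.

A *link* $i$ consists of a BS $x_i\in\Phi$, a user location $z_i\in M$ and a power $p_i>0$. The BS need not be the closest one, and it may carry several links. A *mode* is an at most countable family of links that use the same frequencies at the same time, with total power at most $P$ at each BS. The signal to interference plus noise ratio (SINR) of link $i$ is
$$
S_i=\frac{p_i\|z_i-x_i\|^{-\eta}}{N_0+\sum_{j\ne i}p_j\|z_i-x_j\|^{-\eta}} .
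$$
Powers and noise are spectral densities. If the mode occupies a fraction $t$ of the band, link $i$ can carry any rate up to $tw\log_2(1+S_i)$.

We work under one of two assumptions, indexed by $m\in\{1,2\}$.

**Assumptions 1 (Hard reuse, $m=1$).** All links of a mode have the same power.

**Assumptions 2 (Soft reuse, $m=2$).** The links of a mode may have different powers.

These classes are much wider than the schemes with the same names in [1], [5]. We define
$$
\kappa=1+\log m,\qquad c_m=\frac{\kappa\,\alpha\,w}{\log 2}.
$$

### B. Traffic model and policies

Users arrive according to a homogeneous PPP in space and time, independent of $\Phi$, and do not move. Their file sizes are i.i.d. with finite mean. The *traffic density* $\tau$ is the mean amount of data requested per unit of volume and time.

Let $M$ be a cube. At each instant, a *policy* divides the band into finitely many sub-bands and chooses a mode for each. The choice may depend on $\Phi$, on the queues and even on future arrivals. We denote by $V(t)$ the amount of data requested and not yet delivered at time $t$.

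A *static scheme* is a particular policy. It fixes a finite partition of $M$ into *zones* and a finite partition of the band. Each sub-band is allocated to some of the zones, with a fixed power for each of them. On each of its sub-bands, a zone transmits to one of its users at a time, from the BS closest to that user.

The *guaranteed rate* $R_Z$ of a zone $Z$ is the sum over its sub-bands of the worst rate over all user locations in all zones. An idle zone is silent, which can only help the others. When each zone shares its guaranteed rate equally among its users, the zones are independent M/G/1 processor sharing queues with loads
$$
\rho_Z=\tau|Z|/R_Z .
$$
They are all stable if these loads are below one.

## III. Dense networks

### A. Capacity

**Theorem 1.** *Let $M=[0,1]^d$, fix $P,N_0,w>0$, $\eta>d$ and $\varepsilon\in(0,1)$, and take Assumptions $m$. With probability tending to one as $\lambda\to\infty$, the configuration $\Phi$ has the following two properties.*

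*(i) There is a static scheme in which every zone has load below one whenever*
$$
\tau\le(1-\varepsilon)\frac{c_m\lambda}{\log\log\lambda}.
$$

*(ii) Every policy satisfies $\liminf_{t\to\infty}V(t)/t>0$ almost surely whenever*
$$
\tau\ge(1+\varepsilon)\frac{c_m\lambda}{\log\log\lambda}.
$$

In particular, knowledge of the queues and freedom of association bring no gain to first order, whereas power control brings the factor $c_2/c_1=1+\log2$.

The proofs use normalized units. The BS density and the peak power are one, and the rate of a link on the whole band is $\log(1+S)$. We put
$$
W=[0,n^{1/d}]^d,\qquad \gamma=(\alpha-1)/2 .
$$

### B. Lower bound

**Proposition 1.** *Let $M=W$ and $c<\alpha\kappa$. For $n$ large, with probability at least $1-1/n$, there is a static scheme such that*
$$
R_Z\ge \frac{c\,|Z|}{\log\log n}\quad\text{for every zone }Z,
$$
*provided that the noise at each user is at most $n^{-1-\gamma}$. On each sub-band, the powers of all zones add up to at most one. Under Assumptions 1, all powers equal $1/n$.*

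The proof is in Appendix B-A, and rests on the following idea. Holes of volume $s$ have density about $e^{-s}$. With equal powers, silencing a region of volume $e^y$ around a link gives it a rate of about $\alpha y$. We devote a share of the band proportional to $dy/y$ to the reuse factor $e^y$, for $1\le y\le\log n$. The normalizing constant is $\log\log n$. A hole of volume $s$ can use all scales $y\le s$, so it collects a rate proportional to its volume.

With power control, the same silent region yields the rate $2\alpha y$, as long as this does not exceed the limit $\alpha s$ imposed by other holes of the same size. The gain is
$$
\frac1s\int_0^s\min(2y,s)\,\frac{dy}{y}=1+\log2 .
$$
The proof must handle every cluster of holes, and must let links of very different rates share a sub-band without losing this constant.

### C. Upper bound

Let $\pi$ be a probability measure on modes. The rate that $\pi$ *delivers* to a set $C$ is the $\pi$-expectation of $\sum_{i:z_i\in C}\log(1+S_i)$.

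**Proposition 2.** *Let $M=W$ or $M=\mathbb R^d$, with any noise level, possibly zero. Fix $c>\alpha\kappa$ and $a>0$. With probability tending to one as $n\to\infty$, there is a finite family of cubes in $W$, called cores, with the following properties.*

*(i) The cores are at distance at least one from $\Phi$, and their volumes are bounded below by a deterministic quantity that tends to infinity.*

*(ii) For every probability measure $\pi$ on modes satisfying Assumptions $m$, there is a core $C$ to which the links of SINR at most $n^a$ deliver less than $c|C|/\log\log n$.*

The proof is in Appendix B-B. To serve a large hole, the network must silence a large region during part of the time. This region contains smaller holes, which must be served in the remaining time and which silence regions of their own. There are of order $\log\log n$ such generations, and their costs add up.

### D. Proof of Theorem 1

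Dilate space by $\lambda^{1/d}$ and put $n=\lambda$. In normalized units, the noise is $N_0n^{-\alpha}/P$ and the traffic density is $\tau'=\tau\log2/(w\lambda)$. The noise is below $n^{-1-\gamma}$ for large $n$, so (i) follows from Proposition 1 with $c=(1-\varepsilon/2)\alpha\kappa$.

For (ii), apply Proposition 2 with $c=(1+\varepsilon/2)\alpha\kappa$ and $a=\alpha+1$. For large $n$, the noise and the peak power force every link to a core to have SINR at most $n^a$. Let $\pi_t$ be the distribution of the mode used at a uniform time in $[0,t]$ and a uniform frequency. By Proposition 2 applied to $\pi_t$, some core $C$ has received less than $tc|C|/\log\log n$ units of data by time $t$.

By the law of large numbers, each of the finitely many cores has almost surely requested $(\tau'+o(1))|C|t$ units. Since $\tau'>c/\log\log n$, the backlog grows at least linearly. ∎

### E. Other data rate functions

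Theorems 1 and 2 remain true if $\log(1+S)$ is replaced by a strictly increasing function $\varphi$ with $0\le\varphi(S)\le\log(1+S)$ and $\varphi(S)\sim\log S$ at infinity. The upper bounds are inherited. In the lower bounds, the SINR guaranteed to the holes is as large as we wish when the constant $B$ of Appendix B-A is large, and the other zones only need $\varphi(1)>0$. This covers the Rayleigh-averaged rate and the modified Shannon formula used in [1], the latter with its effective bandwidth in place of $w$.

It is essential that the rate be unbounded. If it is capped, Lemma 1 below shows that a core receives a bounded rate in every mode. Some cores have volume of order $\log n$, so the capacity is then $O(\lambda/\log\lambda)$.

## IV. Infinite networks

We now take $M=\mathbb R^d$ and $N_0=0$. A *stationary scheme* is a random mode whose joint law with $\Phi$ is translation invariant. Its conditional law given $\Phi$ describes how time and bandwidth are divided among modes. The rate offered to a set $C$ is
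$$
R(C)=\mathbb E\Big[\sum_{i:z_i\in C}w\log_2(1+S_i)\,\Big|\,\Phi\Big].
$$
The traffic that cannot be carried is the measure $(\tau\,\mathrm{Leb}-R)^+$. The *loss* of the scheme is the fraction
$$
\tau^{-1}\,\mathbb E\big[(\tau\,\mathrm{Leb}-R)^+([0,1]^d)\big].
$$
Let $\Lambda_m(\tau)$ be the infimum of the loss over the stationary schemes that satisfy Assumptions $m$.

**Theorem 2.** *For every $\tau>0$ we have $\Lambda_m(\tau)>0$. Moreover,*
$$
\lim_{\tau\to0}\ \frac{\tau}{\lambda}\,\log\log\frac1{\Lambda_m(\tau)}=c_m .
$$

The proof is in Appendix B-C. Noise only lowers the rates, so the first assertion also holds when $N_0>0$.

For comparison, suppose that all BSs transmit permanently at full power and serve their Voronoi cells. If the nearest neighbour of a BS is at distance $r$, its users at distances between $r/4$ and $r/2$ have SINR at most $6^\eta$. Its load is then at least a constant times $\tau r^d/w$. Hence a fraction at least $\exp(-O(w\lambda/\tau))$ of the BSs is overloaded. Optimal reuse turns this exponential into a double exponential, and no stationary scheme can go further.

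## V. Conclusion

For static users, power law path loss and Shannon rates with interference treated as noise, the irregularity of a Poisson deployment costs a factor of order $\log\log\lambda$ in flow-level capacity. We have found the exact constant with and without power control. The same constant governs the smallest loss of an infinite noiseless network in light traffic. These laws are asymptotic, and we make no claim about their accuracy at practical network sizes. Repulsive deployments, shadowing and joint transmission by several BSs remain open.

## Appendix A. Auxiliary results on interference

### A. Links with nearby users

The *share* of link $i$ is $\theta_i=S_i/(1+S_i)$. It is the fraction of the total power received at $z_i$, noise included, that comes from link $i$.

**Lemma 1.** *Let $I$ be a set of links of one mode. Suppose that their users are at distance at least $\rho$ from every BS, and at most $\rho\Delta$ from one another. Put $A=(1+\Delta)^\eta$ and let $i\in I$.*

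*(i) $\sum_{j\in I\setminus\{i\}}\theta_j\le A^2/(1+S_i)$.*

*(ii) Under Assumptions 1, if $S_i\ge2^\eta A$, then $\sum_{j\in I\setminus\{i\}}\theta_j\le2^\eta A/S_i$.*

*(iii) At most one link of $I$ has SINR above $A$. The links of $I$ with SINR at most $A$ have total rate at most $(1+A)(1+A^2)$.*

*Proof.* For every BS $x$ and all $j,k\in I$ we have $\|z_j-x\|\le(1+\Delta)\|z_k-x\|$. So the power received from any link varies by a factor of at most $A$ among these users, and so does the total received power. If this total is infinite, all the SINRs vanish and there is nothing to prove.

(i) The share $\theta_j$ is at most $A^2$ times the fraction of the total power at $z_i$ that comes from link $j$. Over $j\ne i$, these fractions add up to at most $1-\theta_i$.

(ii) With equal powers,
$$
\sum_{j\ne i}\|z_i-x_j\|^{-\eta}\le\|z_i-x_i\|^{-\eta}/S_i .
$$
Hence $\|z_i-x_j\|\ge\rho S_i^{1/\eta}\ge2\rho\Delta$ for $j\neq i$, and so $\|z_j-x_j\|\ge\|z_i-x_j\|/2$ for $j\in I\setminus\{i\}$. Therefore
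$$
\theta_j\le\frac{\|z_j-x_j\|^{-\eta}}{\|z_j-x_i\|^{-\eta}}\le2^\eta A\,\frac{\|z_i-x_j\|^{-\eta}}{\|z_i-x_i\|^{-\eta}},
$$
and we sum over $j$.

(iii) Keeping only the interference that two distinct links $j,k\in I$ cause to each other gives $S_jS_k\le A^2$. If $S_j\le A$, then $\log(1+S_j)\le(1+A)\theta_j$. By (i), the shares add up to at most $1+A^2$. ∎

### B. Power control

The next lemma is a form of Kesselheim's power assignment [12]. We include the proof because we also need a bound on the total power. Put $\delta=2^{-\eta-4}$.

**Lemma 2.** *Let $a_1,\dots,a_N$ be distinct points, let $g_{ij}=\|a_i-a_j\|^{-\eta}$, and let $\nu,\beta_1,\dots,\beta_N>0$. Suppose that for every $i$,*
$$
\sum_{j>i}\beta_jg_{ij}\le\delta,\qquad \beta_i\sum_{j>i}\beta_jg_{ij}^2\le\delta. \tag{1}
$$
*Then there are powers $p_i>0$ such that $\sum_ip_i\le4\nu\sum_i\beta_i$ and*
$$
p_i\ge\beta_i\Big(\nu+\sum_{j\ne i}p_jg_{ij}\Big)\quad\text{for every }i. \tag{2}
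$$

*Proof.* Define recursively $p_i=2\beta_iJ_i$, where $J_i=\nu+\sum_{k<i}p_kg_{ik}$. Put $Y_i=\sum_{j>i}p_jg_{ij}$. To obtain (2) we show that $Y_i\le J_i$.

For distinct $i,j,k$, the triangle inequality gives $g_{ij}g_{jk}\le2^\eta g_{ik}(g_{ij}+g_{jk})$. Hence, by (1), for $k\ne i$,
$$
\sum_{j>\max(i,k)}\beta_jg_{ij}g_{jk}\le2^{\eta+1}\delta g_{ik}.
$$
Substitute the definition of $p_j$ in $Y_i$, and separate the term $k=i$:
$$
Y_i\le2\delta\nu+\frac{2\delta p_i}{\beta_i}+2^{\eta+2}\delta\sum_{k\ne i}p_kg_{ik}\le\frac{J_i}4+\frac{J_i+Y_i}4 .
$$
Thus $Y_i\le J_i$. Summing the definition of $p_j$ and using (1) gives $\sum_jp_j\le2\nu\sum_j\beta_j+2\delta\sum_kp_k$, which bounds the total power. ∎

## Appendix B. Proofs

### A. Proof of Proposition 1

**Step 1: constants and zones.** Take $\varepsilon<1/10$ such that $1/\varepsilon$ is an integer, $(1-\varepsilon)\eta>d$ and $(1-7\varepsilon)\alpha\kappa>c$. For an integer $B$, put
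$$
D=(1+2d/\varepsilon)B,\qquad q=B^{(1-\varepsilon)\eta},\qquad\omega=d\log D .
$$
Fix $B\ge12\sqrt d$ so large that
$$
q\ge D^d,\qquad\log B\ge(1-\varepsilon)\log D,\qquad q^2\sum_{b\ge2/\varepsilon}b\,2^bB^{-\varepsilon\eta b}\le\delta. \tag{3}
$$
The last condition can be met because the sum is $O(B^{-2\eta})$. Let $\ell_*\ge1$ be a large constant, depending only on the previous ones. Put
$$
K=\Big\lfloor\frac{\gamma\log n}{2\log q}\Big\rfloor,\qquad\Gamma=\frac{4\log n}{\omega K}.
$$
Then $q^K\le n^{\gamma/2}$, $\log K=\log\log n+O(1)$ and $\Gamma=O(1)$.

Subdivide $W$ dyadically down to *small cubes* of side $\ell\in[\ell_*,2\ell_*)$. There are at most $n$ of them. In this proof, a *hole* is a maximal dyadic cube of side at least $\ell$ that contains no BS. The zones are the holes and the small cubes that contain a BS.

For a dyadic cube $H$, write its side as $2^{h_H-1}\ell$ with $h_H\ge1$, and its lowest corner as $\ell a_H$. We call $a_H\in\mathbb Z^d$ its *anchor*, and we put $k_H=2h_H/\varepsilon$. For $\ell_*$ large,
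$$
3\omega k_H\le\varepsilon|H| . \tag{4}
$$
The dyadic parent of a hole $H\ne W$ contains a BS. Hence any user in $H$, and the BS closest to that user, both lie within distance
$$
\tfrac32\sqrt d\,2^{h_H}\ell\le\ell B^{h_H}/4 \tag{5}
$$
of the point $\ell a_H$.

**Step 2: a bound for all sets of holes.** Fix an integer $K'\ge K$ with $D^{K'}\ge n^{1/d}$. For a *shift* $u\in\{0,\dots,D^{K'}-1\}^d$, the *cells of level* $k\ge0$ are the classes of $\mathbb Z^d$ under the map $a\mapsto\lfloor(a+u)/D^k\rfloor$, taken coordinatewise. The cells of a hole are those that contain its anchor. All holes have the same cell at level $K'+1$.

Give weight $\omega$ to each cell of level below $K$, weight $2\log n$ to each cell of level $K$, and weight zero to the others. For a family $U$ of dyadic cubes, let $f_u(U)$ be the total weight of the cells that contain an anchor of $U$.

We claim that, with probability at least $1-1/n$,
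$$
f_u(U)\ge(1-2\varepsilon)\sum_{H\in U}|H|\quad\text{for every shift }u\text{ and every set }U\text{ of holes.} \tag{6}
$$

Fix $u$ and a deterministic nonempty family $U$ of disjoint dyadic cubes of side at least $\ell$, with total volume $v$. If $U$ violates the inequality in (6), then $(1-\varepsilon)v>(1+\varepsilon)f_u(U)$. The probability that it contains no BS is then
$$
e^{-v}\le e^{-\varepsilon v-(1+\varepsilon)f_u(U)} .
$$
We sum the right-hand side over all $U$. List the members of $U$ so that those in any one cell are consecutive. Each member is of one of two types.

- It is the first in its cell of level $K$. It then adds $K\omega+2\log n$ to $f_u$, and has at most $n$ possible anchors. These choices contribute a factor of at most $D^{-dK}/n$.
- The lowest level at which it shares a cell with its predecessor is some $t\in\{1,\dots,K\}$. It then adds $t\omega$ to $f_u$, and has at most $D^{dt}$ possible anchors. These choices contribute at most $\sum_{t\ge1}D^{-\varepsilon dt}$.

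The choice of the size of each member contributes at most $\chi=\sum_{h\ge1}\exp(-\varepsilon\ell^d2^{d(h-1)})$. Put $C_1=\sum_{t\ge0}D^{-\varepsilon dt}$, and take $\ell_*$ so large that $\chi C_1\le1/2$. The first member is of the first type, so the sum over $U$ is at most
$$
\frac{D^{-dK}}n\,\chi\sum_{j\ge0}(\chi C_1)^j\le\frac{D^{-dK}}n .
$$
The function $f_u$ depends only on $u$ modulo $D^K$, so a union bound proves the claim.

From now on we assume (6). Applied to a single hole, it gives $|H|=O(\log n)$. Thus, for large $n$, every hole satisfies $H\ne W$ and $k_H\le K$.

**Step 3: priorities.** Call a hole $H$ *sheltered* for the shift $u$ if, for each $1\le k\le K'$, its cell of level $k$ contains all lattice points within sup-distance $B^k$ of $a_H$. A given hole fails to be sheltered for a fraction at most $\sum_{k\ge1}2d(B/D)^k=\varepsilon$ of the shifts.

Until Step 6 we fix $u$ and consider sheltered holes only. For two distinct holes, let $b(H,H')$ be the highest level at which their cells differ. Then
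$$
\|a_H-a_{H'}\|\ge B^{b(H,H')}. \tag{7}
$$

Given a total order on the holes, the *owner* of a cell is the first hole in it, if there is one. The levels at which a hole owns its cell form an interval that starts at $0$. Let $s_H$ be the highest level in $\{0,\dots,K\}$ at which $H$ owns its cell, and let $F_H$ be the total weight of the cells that $H$ owns.

There is a probability distribution on orders such that
$$
\mathbb E F_H\ge(1-2\varepsilon)|H|\quad\text{for every }H. \tag{8}
$$
Indeed, take any numbers $y_H\ge0$ and order the holes by decreasing $y_H$. Each set $U_t=\{H:y_H>t\}$ is an initial segment of the order, so $\sum_{H\in U_t}F_H=f_u(U_t)$. Integrating (6) over $t>0$ gives $\sum_Hy_HF_H\ge(1-2\varepsilon)\sum_Hy_H|H|$. The minimax theorem now yields (8).

**Step 4: scheduling.** Fix an order. For each hole $H$ and each integer $k$ with $k_H\le k\le s_H$, create a *job* of duration $1/k$. Its *class* is $r=\min(mk,s_H)$. If $s_H=K$, also create an *extra job* of duration $\Gamma$ and class $K$. Every job of $H$ has $k_H\le r\le s_H$.

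Two jobs of the same hole are declared incompatible. Consider now jobs of classes $r\ge r'$ that belong to distinct holes $H$ and $H'$ respectively. Both holes own their cells of level $r'$, so $b=b(H,H')\ge r'$. Let $G$ be the number of levels $k\in(r',b]$ such that the cells of $H'$ of levels $k-1$ and $k$ have different owners. The two jobs are *compatible* if
$$
r+r'\le2b-G+1. \tag{9}
$$
Since $G\le b-r'$, this holds whenever $b\ge r$, and in particular when $r=r'$.

Put $T=\log K+\Gamma+4$. We claim that each job can be given a finite union of intervals of $[0,T]$, of total length equal to its duration, so that overlapping jobs are compatible.

If $m=1$, use one common interval for the ordinary jobs of each class, and one for the extra jobs. Overlapping jobs then have the same class.

If $m=2$, place the jobs greedily by non-increasing class. Consider a job of class $r'$ of a hole $H'$. It suffices to show that this job, together with the incompatible jobs of class at least $r'$, has total duration at most $T$.

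Let $H_0=H',H_1,\dots,H_J$ be the successive owners of the cells of $H'$ at levels $r',\dots,K$, and write $s_i=s_{H_i}$. Then $r'\le s_0<\dots<s_J=K$. For $i\ge1$, the pair $H_i,H'$ has $b=s_{i-1}$ and $G=i-1$. An incompatible job of class $r\ge r'$ of another hole has $b<r$. That hole then owns the cell of $H'$ of level $r$, so it is one of $H_1,\dots,H_J$. Among $H_0,\dots,H_J$, only $H_J$ has an extra job, which contributes at most $\Gamma$.

For $1\le i\le J+1$, put
$$
e_i=r'+i-2\ge0,\qquad v_i=s_{i-1}-e_i .
$$
Then $1\le v_1\le\dots\le v_{J+1}\le K$, and $s_i=v_{i+1}+e_i+1$ for $1\le i\le J$. By (9), the job of index $k$ of $H_i$, $i\ge1$, contributes only if
$$
\min(2k,s_i)>2v_i+e_i .
$$
All these numbers are integers, so this requires $v_{i+1}\ge2v_i$ and $k-\frac12\ge v_i+e_i/2$. Using $1/k\le\int_{k-1/2}^{k+1/2}dx/x$, the contribution of $H_i$ is then at most
$$
\log\frac{v_{i+1}+\frac32+e_i}{v_i+e_i/2}\le\log\frac{v_{i+1}+\frac32}{v_i}\le\log\frac{v_{i+1}}{v_i}+\frac3{2v_{i+1}} .
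$$
The first inequality uses $v_{i+1}\ge2v_i$. The sequence $(v_i)$ is non-decreasing and at least doubles at every contributing index. Hence these contributions add up to at most $\log(K/v_1)+3/2$.

Finally, the ordinary jobs of $H'$ of class at least $r'$ have $r'/2\le k\le s_0$. Since $s_0=v_1+r'-1\le v_1r'$, their total duration is at most $1+\log(2v_1)$. The sum of all the terms is less than $T$, which proves the claim.

**Step 5: powers.** Let $(H_i,r_i)$, $1\le i\le N$, now denote the holes and classes of the jobs present at some point of $[0,T]$, with $r_1\ge\dots\ge r_N$. Put $a_i=a_{H_i}$, $\beta_i=q^{r_i}$ and $\nu=\ell^\eta n^{-1-\gamma}$. We check (1).

Fix $i$, and group the indices $j>i$ according to $r'=r_j$ and $b=b(H_i,H_j)$. Here $2/\varepsilon\le r'\le b$. By (7), $g_{ij}\le q^{-b}B^{-\varepsilon\eta b}$. Together with $G\le b-r'$ and (9), this gives
$$
\max\big(\beta_jg_{ij},\ \beta_i\beta_jg_{ij}^2\big)\le q^{1-G}B^{-\varepsilon\eta b}.
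$$
The holes of one group lie in distinct cells of level $r'$. These are all inside the cell of $H_i$ of level $b+1$, which consists of $D^d\le q$ cells of level $b$. When we descend one level from a cell that has an owner, one subcell has the same owner and at most $q$ subcells have a different one. Therefore the sum of $q^{-G}$ over the group is at most $q\,2^{b-r'}$. Summing over $r'$ and $b$, and using (3), proves (1).

If $m=2$, Lemma 2 gives powers that satisfy (2). Their sum is at most $4\nu nq^K\le4\ell^\eta n^{-\gamma/2}$, which is at most one for large $n$.

If $m=1$, all classes are equal, so any job can be listed first. Then (1) gives $\beta_i\sum_{j\ne i}g_{ij}\le\delta$ for every $i$. Also $\beta_i\nu\le1/(2n)$ for large $n$. So the powers $p_i=1/n$ satisfy (2), and their sum is at most one.

Now place one user anywhere in each $H_i$. By (9), $b(H_i,H_j)\ge\max(r_i,r_j)/2\ge\max(h_{H_i},h_{H_j})$. By (5) and (7), it follows that
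$$
\|z_i-x_j\|\ge\ell\|a_i-a_j\|/2\quad(j\ne i),\qquad\|z_i-x_i\|\le\ell B^{h_{H_i}}/2 .
$$
Hence (2) gives $S_i\ge\beta_iB^{-\eta h_{H_i}}\ge B^{(1-2\varepsilon)\eta r_i}$. Since $\eta\log D=\alpha\omega$, we obtain from (3)
$$
\log(1+S_i)\ge(1-3\varepsilon)\,\alpha\,\omega\,r_i . \tag{10}
$$

**Step 6: rates.** For $s>0$, the function $x\mapsto\min(m,s/x)$ is non-increasing and bounded by $2$, and its integral over $[0,s]$ is $\kappa s$. Hence
$$
\sum_{k=k_H}^{s_H}\frac{\min(mk,s_H)}k\ge\kappa s_H-2k_H\ge\kappa(s_H+1)-3k_H .
$$
This also holds when the sum is empty. If $s_H<K$, then $F_H=\omega(s_H+1)$. If $s_H=K$, then $F_H=\omega K+2\log n$, and the extra job satisfies $\omega\Gamma K\ge2\kappa\log n$. In both cases, by (4),
$$
\omega\sum_{\text{jobs of }H}(\text{duration})\times(\text{class})\ge\kappa F_H-\varepsilon|H| .
$$
Average over the order using (8), and then over a uniform shift. By (10), every hole $H$ is guaranteed on average an amount of data of at least
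$$
(1-\varepsilon)(1-3\varepsilon)^2\alpha\kappa|H|\ge(1-7\varepsilon)\alpha\kappa|H|
$$
during a schedule of length $T$.

It remains to serve the small cubes that contain a BS. Their links have length at most $\sqrt d\,\ell$. Colour these cubes periodically, with a large fixed period. Since $\eta>d$, the cubes of one colour can all be served at power $1/n$ with SINR at least one, when $n$ is large. Give each colour the duration $\alpha\kappa\ell^d/\log2$. This adds $O(1)$ to the length of the schedule, which becomes $\log\log n+O(1)$.

Only finitely many allocations of zones and powers occur. Give each of them a sub-band whose relative width is its average duration divided by the total length. Since $(1-7\varepsilon)\alpha\kappa>c$, this static scheme has the required guaranteed rates for large $n$. ∎

### B. Proof of Proposition 2

Put $L=\log n$ and $\tau=c/\log L$. Choose $\varepsilon\in(0,1/10)$ so small that
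$$
\vartheta=\frac{(1-4\varepsilon)\,\tau}{\alpha\,(\kappa-\log(1-\varepsilon))}\quad\text{satisfies}\quad(1-\varepsilon)\,\vartheta\log L>1 . \tag{11}
$$
This choice does not depend on $n$. Implicit constants below depend only on $d,\eta,a,c$ and $\varepsilon$, and $n$ is large.

**Step 1: cores.** For each integer $t\in[L^\varepsilon-1,L]$, tile space by a grid of cubes of volume $(1-\varepsilon)t$. For each tile that lies in $W$ and contains no BS, take as a *core* the concentric cube of volume $(1-\varepsilon)^2t$. Its distance to $\Phi$ is at least a constant times its diameter. This gives (i), and shows that Lemma 1 applies to the links to any one core with $A=O(1)$.

With probability tending to one, the following holds:

(∗) every cube $Q\subset W$ of volume $e^s$, with $L^\varepsilon\le s\le L$, contains at least $L^2$ empty tiles of the tiling of index $t=\lfloor s\rfloor$.

To see this, group the tiles of index $t$ into a grid of cubic blocks, with side between $e^{t/d}/4$ and $e^{t/d}/2$. Each such $Q$ contains a block. The number of empty tiles in a block of $W$ is binomial, with mean at least $4^{-d}e^{\varepsilon t}/t\ge2L^2$. By the Chernoff bound, it is less than $L^2$ with probability at most $e^{-L^2/4}$. There are at most $Le^L$ blocks in $W$ in all, which proves (∗).

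Assume (∗). Suppose, for a contradiction, that under some $\pi$ the links of SINR at most $n^a$ deliver at least $\tau|C|$ to every core $C$.

Call a link *remote* if its user is at distance at least one from $\Phi$. A cube is *active* in a mode if the shares of the remote links with users in that cube add up to at least $1/L$. Let $U(Q)$ be the $\pi$-probability that $Q$ is active. Any cube that contains an active cube is active.

**Step 2: a core that needs a high SINR.** Fix $Q$ as in (∗), and put $A_Q=(1+\operatorname{diam}Q)^\eta=O(e^{\alpha s})$. By Lemma 1(iii), each mode has at most one remote link to $Q$ with SINR above $A_Q$. So the remote links to $Q$ with SINR in $(A_Q,n^a]$ deliver a total rate $O(L)$. Among the $L^2$ disjoint cores given by (∗), there is therefore one, $C$, that receives $O(1/L)$ from these links.

For each mode, let $X$ be the supremum of $\log(1+S_i)$ over the links to $C$, with $X=0$ if there is none. By Lemma 1(iii) applied to $C$, the links to $C$ with SINR at most $A_Q$ have total rate at most $\min(X,\alpha s)+O(1)$. We have $|C|=(1-\varepsilon)^2\lfloor s\rfloor$ and $\tau s\ge cL^\varepsilon/\log L\to\infty$. Hence
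$$
\mathbb E_\pi\min(X,\alpha s)\ge(1-3\varepsilon)\,\tau s . \tag{12}
$$

**Step 3: the region that it silences.** Let $y\in[s/(\log L)^2,\ s/m]$. The side of $C$ is negligible compared with $e^{(1-\varepsilon)y/d}$, which is itself negligible compared with the side of $Q$. So there is a cube $Q_y\subset Q$ of volume $e^{(1-\varepsilon)y}$, disjoint from $C$, such that $C\cup Q_y$ has diameter $O(e^{(1-\varepsilon)y/d})$.

Consider a mode with $X>m\alpha y$. Some link $i$ to $C$ has $1+S_i>e^{m\alpha y}$, so $Q$ is active. Apply Lemma 1 to the remote links to $C\cup Q_y$, with $\rho=1$ and $A=O(e^{(1-\varepsilon)\alpha y})$. We use part (i) if $m=2$, and part (ii) if $m=1$. The shares of the remote links to $Q_y$ add up to
$$
O(A^me^{-m\alpha y})=O(e^{-\varepsilon\alpha y})<1/L ,
$$
so $Q_y$ is not active. It follows that
$$
U(Q)-U(Q_y)\ge\pi(X>m\alpha y). \tag{13}
$$

We claim that some $y$ in the above range satisfies
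$$
\pi(X>m\alpha y)\ge\vartheta\log\frac s{(1-\varepsilon)y}. \tag{14}
$$
Otherwise, since $m\int_0^{s/m}\log(s/y)\,dy=\kappa s$, we would have
$$
\begin{aligned}
\mathbb E_\pi\min(X,\alpha s)&=m\alpha\int_0^{s/m}\pi(X>m\alpha y)\,dy\\
&\le\frac{m\alpha s}{(\log L)^2}+\vartheta\alpha s\,\big(\kappa-\log(1-\varepsilon)\big)=(1-4\varepsilon+o(1))\,\tau s ,
\end{aligned}
$$
which contradicts (12).

**Step 4: iteration.** By (13) and (14), every cube $Q\subset W$ of volume $e^s$, with $L^\varepsilon\le s\le L$, contains a cube $Q'$ of volume $e^{s'}$ such that
$$
0<s'\le(1-\varepsilon)s,\qquad U(Q)\ge U(Q')+\vartheta\log(s/s').
$$
Start from $Q=W$ and repeat until $s'<L^\varepsilon$. The logarithms telescope, and we get
$$
1\ge U(W)\ge(1-\varepsilon)\,\vartheta\log L .
$$
This contradicts (11). ∎

### C. Proof of Theorem 2

Without noise, the SINRs are unchanged by a dilation of space or by a common scaling of the powers. We may therefore use normalized units, in which the limit to be proved is $\tau\log\log(1/\Lambda_m(\tau))\to\alpha\kappa$.

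**Upper bound on the loss.** Fix $0<c<\alpha\kappa$ and define $n$ by $\log\log n=c/\tau$. Choose $\xi<1$ with $\xi\alpha>1+\gamma$. Arrange copies of $W$ on a cubic lattice, separated by corridors of width $n^{\xi/d}$, and translate the lattice uniformly at random.

Call a copy *good* if Proposition 1 provides a scheme for the BSs inside it. Each good copy draws one of its sub-bands, with probability equal to the relative width of that sub-band. It then draws a uniform user location in each zone allocated to it. The other copies are silent. This defines a stationary scheme that satisfies Assumptions $m$.

Each copy emits total power at most one. Since $\eta>d$, the interference that a user receives from the other copies is $O(n^{-\xi\alpha})$. This is below $n^{-1-\gamma}$ for large $n$, so it can play the role of the noise in Proposition 1. Each good copy is therefore offered a rate of density at least $\tau$ everywhere. The loss is at most the mean fraction of space outside the good copies:
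$$
\Lambda_m(\tau)\le n^{-1}+d\,n^{-(1-\xi)/d}.
$$
Hence $\liminf_{\tau\to0}\tau\log\log(1/\Lambda_m(\tau))\ge c$.

**Lower bound on the loss.** Fix $c'>c>\alpha\kappa$ and define $n$ by $\log\log n=c'/\tau$. Suppose that a stationary scheme has loss at most $n^{-2}$. By stationarity and Markov's inequality, $(\tau\,\mathrm{Leb}-R)^+(W)\le\tau$ with probability at least $1-1/n$.

By Lemma 1(iii), the users of the remote links with SINR above $x\ge2^\eta$ are more than $x^{1/\eta}-1$ apart. They form a stationary point process, whose intensity is therefore $O(x^{-1/\alpha})$. In particular, there is almost surely no remote link of infinite SINR. Summing over the ranges $(x,2x]$ with $x=2^jn^{3\alpha}$, $j\ge0$, we find that the remote links with SINR above $n^{3\alpha}$ contribute $O(n^{-2}\log n)$ to $\mathbb E R(W)$. By Markov's inequality, they contribute at most $\tau$ to $R(W)$ with probability tending to one, uniformly over schemes.

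For small $\tau$, there is thus a configuration $\Phi$ that satisfies both bounds and the conclusion of Proposition 2 with $a=3\alpha$. Let $\pi$ be the conditional law of the mode given this configuration. The links of SINR at most $n^a$ deliver to every core $C$ a rate of at least
$$
\tau(|C|-2)\ge\frac{c\,|C|}{\log\log n},
$$
because the cores are large and $c'>c$. This contradicts Proposition 2.

Hence $\Lambda_m(\tau)\ge n^{-2}$ for small $\tau$, and $\limsup_{\tau\to0}\tau\log\log(1/\Lambda_m(\tau))\le c'$. Letting the constants in the two bounds tend to $\alpha\kappa$ gives the limit. The loss of any given scheme is non-decreasing in $\tau$, so $\Lambda_m(\tau)>0$ for every $\tau>0$. ∎
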